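\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cH}{{\mathcal H}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\dom}{{\mathbf D}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Exact observability for port-Hamiltonian systems\\ with internal dissipation and rough densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear first order port-Hamiltonian systems model strings, beams and transmission lines. We consider those whose boundary conditions and output together determine all boundary values. For smooth, stable systems of this kind, Jacob and Zwart established the Hautus test in the presence of internal dissipation, and they asked whether exact observability holds. We allow any bounded, uniformly positive, measurable Hamiltonian density and any bounded lower order term, and we characterize exact observability of well-posed systems by a stationary estimate. The estimate holds for densities of bounded variation, which answers the question. We then determine when internal dissipation can affect exact observability of well-posed systems. It cannot if there are at most two equations, or if all waves travel in the same direction. In every other case we construct densities, H\"older continuous of each order below one, for which exact observability fails precisely when the strength of a constant damping, ranging over $[0,1]$, lies in a prescribed closed set.
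\end{abstract}

\section{Introduction}

The subject of this article is exact observability of the port-Hamiltonian system
\begin{equation}\label{phs}
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+G_0(\zeta)\Big)(\cH(\zeta)x(\zeta,t)),\\
x(\zeta,0)&=x_0(\zeta),\\
0&=W_B\begin{bmatrix}(\cH x)(1,t)\\(\cH x)(0,t)\end{bmatrix},\\
y(t)&=W_C\begin{bmatrix}(\cH x)(1,t)\\(\cH x)(0,t)\end{bmatrix},
\end{aligned}
\end{equation}
with $\zeta\in[0,1]$, $t\ge0$ and $x(\zeta,t)\in\CC^n$. The hypotheses are listed in Section~\ref{sec:main}. In brief, the density $\cH$ is only bounded, measurable and uniformly positive, the solutions are given by a $C_0$-semigroup, and $W_B$ and $W_C$ together determine all boundary values. The Hermitian part of $G_0$ describes internal dissipation. The monograph \cite{JZ12} gives an introduction to these systems.

For smooth $\cH$ and skew-adjoint $G_0$, exact observability of contractive systems follows by duality from Jacob and Kaiser \cite{JK19}. A related class, again with a skew-adjoint lower order term, is treated in \cite{EJZ26}. Jacob and Zwart \cite{JZ21} admitted internal dissipation and obtained the Hautus test under stability assumptions. They conjectured that exact observability holds as well, although they showed that dissipation can destroy observability in finite dimensions.

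The conjecture is true, see Theorem~\ref{thm2}. For smooth coefficients this is in line with the classical theory of hyperbolic systems \cite{Ru78,Li08}. It can also be reached by sideways energy estimates, which extend to densities of bounded variation \cite{Sch18}. Our main concern is with rougher densities. For the undamped wave equation, exact observability holds for coefficients of bounded variation \cite{FCZ02} and of Zygmund class \cite{FZ15}, and it may fail for H\"older continuous ones \cite{CZ02}. The closest work is that of Kuettler and Waurick \cite{KW26}. Extending \cite{TW22}, they characterized exponential stability for measurable $\cH$, skew-adjoint $G_0$ and dissipative boundary conditions. For strictly dissipative boundary conditions, the energy balance turns this into a characterization of exact observability. That link is lost once energy is dissipated internally.

We characterize exact observability of well-posed systems (\ref{phs}) for measurable $\cH$ and arbitrary bounded $G_0$. We also show that the Hautus test is sufficient for exponentially stable systems (\ref{phs}). Our principal result is the following dichotomy for well-posed systems. If $n\le2$ or $P_1$ is definite, then exact observability does not depend on $G_0$, however rough $\cH$ is. For every other $P_1$ there are almost Lipschitz continuous densities for which a constant damping destroys exact observability, and others for which it creates it.

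\section{Background on exact observability}\label{sec:back}

Throughout this section, $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$. The operator $C$ maps $\dom(A)$, with the graph norm, boundedly into a Hilbert space $Y$. We write $R(s)=(s-A)^{-1}$.

\begin{definition}
We call $C$ \emph{admissible} if there are $t_0,c>0$ with
\[
\int_0^{t_0}\|CT(t)x\|^2dt\le c\|x\|^2,\qquad x\in\dom(A).
\]
We call $(A,C)$ \emph{exactly observable in time $t_0$} if there is $\delta>0$ with
\[
\int_0^{t_0}\|CT(t)x\|^2dt\ge\delta\|x\|^2,\qquad x\in\dom(A),
\]
and \emph{exactly observable} if this holds for some finite $t_0$.
\end{definition}

\vspace{1ex}
If $C$ is admissible, then for every $t_0$ the map $x\mapsto CT(\cdot)x$ extends to a bounded operator $\Psi:X\to L^2(0,t_0;Y)$. Moreover, $CR(s)$ is then bounded on every vertical line to the right of the growth bound, see \cite[Section 4.3]{TuWe09}.

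The Hautus test of Russell and Weiss \cite{RW94} asks for an $m>0$ such that, for $\re s<0$ and $x\in\dom(A)$,
\begin{equation}\tag{HT}
\|(s-A)x\|^2+|\re s|\,\|Cx\|^2\ge m|\re s|^2\|x\|^2 .
\end{equation}
For exponentially stable semigroups and admissible $C$, it is necessary for exact observability \cite{RW94}, but in general not sufficient \cite{JZ04}. Sufficiency results for certain groups are given in \cite{JZ09}.

We need the following tool. The use of a cut-off in time together with Plancherel's theorem is due to Burq and Zworski \cite{BZ04} and Miller \cite{Mi05}, who treated skew-adjoint $A$. We replace conservation of energy by an argument on the logarithm of the energy, in the spirit of Agmon and Nirenberg \cite{AN63}.

\begin{proposition}\label{prop:abs}
Let $g_-\le g_+$ and $M,c>0$. Assume that every $x\in\dom(A)$ satisfies
\begin{equation}\label{abs1}
\begin{aligned}
g_-\|x\|^2-c\|Cx\|^2&\le\re\langle Ax,x\rangle\\
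&\le g_+\|x\|^2+c\|Cx\|^2
\end{aligned}
\end{equation}
and, whenever $g_-\le\re s\le g_+$,
\begin{equation}\label{abs2}
\|x\|\le M\|(s-A)x\|+c\|Cx\|.
\end{equation}
Put $g=(g_+-g_-)/2$. Then $(A,C)$ is exactly observable in time
\begin{equation}\label{time}
t_0=2L+2gL^2,\quad\text{where } L=4M+22gM^2 .
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there are unit vectors $x_j\in\dom(A)$ such that $y_j=CT(\cdot)x_j\to0$ in $L^2(0,t_0;Y)$. By (\ref{abs1}), the energy ${\mathcal E}_j(t)=\|T(t)x_j\|^2$ satisfies
\[
{\mathcal E}_j'=2q_j{\mathcal E}_j+\beta_j,\qquad |\beta_j|\le2c\|y_j\|^2,
\]
with a measurable function $q_j$ taking values in $[g_-,g_+]$. Put $\phi_j(t)=\int_0^tq_j$. Then ${\mathcal E}_j-e^{2\phi_j}\to0$ uniformly. By the Arzel\`a--Ascoli theorem we may assume that ${\mathcal E}_j\to e^{2\phi}$ uniformly, where $\phi$ is Lipschitz and $g_-\le\phi'\le g_+$.

Let $r\in[g_-,g_+]$, and let $\chi$ be a real Lipschitz function on $\RR$ supported in $[0,t_0]$. For $v(t)=\chi(t)e^{-rt}T(t)x_j$, the function $(r+i\omega-A)\hat v(\omega)$ is the Fourier transform of $\chi'(t)e^{-rt}T(t)x_j$. We apply (\ref{abs2}) to $\hat v(\omega)$, take $L^2$-norms in $\omega$, and let $j\to\infty$. This gives
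\begin{equation}\label{poinc}
\int\chi^2e^{2(\phi(t)-rt)}dt\le M^2\int(\chi')^2e^{2(\phi(t)-rt)}dt .
\end{equation}

Put $\bar g=(g_++g_-)/2$, and let $t_*$ maximize
\[
\phi(t)-\bar gt-\frac{(t-t_0/2)^2}{2L^2}
\]
on $[0,t_0]$. Since $|\phi'-\bar g|\le g$, we have $|t_*-t_0/2|\le gL^2$. Hence $[t_*-L,t_*+L]\subset[0,t_0]$, and $r:=\bar g+(t_*-t_0/2)/L^2$ lies in $[g_-,g_+]$. For $|\tau|\le L$, the bound $|\phi'-r|\le2g$ and the maximality of $t_*$ give
\[
-2g|\tau|\le\phi(t_*+\tau)-\phi(t_*)-r\tau\le\frac{\tau^2}{2L^2}\le\frac12 .
\]
Take $\chi(t_*+\tau)=(1-|\tau|/L)_+$ in (\ref{poinc}). Since
\[
(1-|\tau|/L)_+^2\,e^{-4g|\tau|}\ge\big(1-(2/L+4g)|\tau|\big)_+,
\]
we obtain $L/(2+4gL)\le2eM^2/L$, that is, $L^2\le4eM^2+8egM^2L$. This contradicts $L^2\ge16M^2+22gM^2L$.
\end{proof}

\section{Problem statement and main results}\label{sec:main}

In (\ref{phs}), $P_1$ is an invertible Hermitian $n\times n$ matrix and $G_0\in L^\infty(0,1;\CC^{n\times n})$. The \emph{density} $\cH$ takes positive definite values, and $\cH$ and $K:=\cH^{-1}$ belong to $L^\infty(0,1;\CC^{n\times n})$. The state space is $X=L^2(0,1;\CC^n)$ with the norm $\|x\|^2=\int_0^1x^*\cH x\,d\zeta$. The Euclidean norm is denoted by $|\cdot|$. We always write $u=\cH x$, and we set
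\[
\fA x=P_1u'+G_0u,\qquad \gamma x=\begin{bmatrix}u(1)\\u(0)\end{bmatrix}
\]
on $\dom(\fA)=\{x\in X\mid u\in H^1(0,1;\CC^n)\}$. With $\re G_0=\frac12(G_0+G_0^*)$, integration by parts gives
\begin{equation}\label{energy}
2\re\langle\fA x,x\rangle=\big[u^*P_1u\big]_0^1+2\int_0^1u^*(\re G_0)u\,d\zeta .
\end{equation}
We fix real numbers $g_\pm$ with $g_-K\le\re G_0\le g_+K$ almost everywhere.

Given $W_B,W_C\in\CC^{n\times2n}$, let $A$ be the restriction of $\fA$ to $\ker(W_B\gamma)$, and let $C=W_C\gamma$ on $\dom(A)$.

\begin{definition}
We call $(W_B,W_C)$ a \emph{boundary pair} if $\left[\begin{smallmatrix}W_B\\W_C\end{smallmatrix}\right]$ is invertible and $A$ generates a $C_0$-semigroup. The pair is \emph{well-posed} if, in addition, there are $t_1,c>0$ such that
\begin{equation}\label{wp}
\int_0^{t_1}|\gamma x|^2dt\le c\|x(0)\|^2+c\int_0^{t_1}|W_B\gamma x|^2dt
\end{equation}
for all classical solutions of $\dot x=\fA x$ on $[0,t_1]$.
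\end{definition}

\vspace{1ex}
In view of (\ref{energy}), this is the usual well-posedness with input $W_B\gamma x$. It implies that $C$ is admissible. For constant $G_0$ and the smooth densities of Proposition~\ref{prop:JZ} below, every boundary pair is well-posed \cite{ZLMV10}.

Well-posed pairs exist for every density. Let $u_\pm$ be the components of $u$ in the positive and negative spectral subspaces of $P_1$. The \emph{absorbing pair} is given by
\begin{align*}
W_B\gamma x&=\gamma_{\rm in}x:=(u_+(1),u_-(0)),\\
W_C\gamma x&=\gamma_{\rm out}x:=(u_+(0),u_-(1)).
\end{align*}
For $G_0=0$ the corresponding $A$ is dissipative, and so it generates a contraction semigroup by \cite[Theorem 7.2.4]{JZ12}. A general $G_0$ is a bounded perturbation, and (\ref{wp}) follows from (\ref{energy}) and Gronwall's inequality.

The results that we improve are \cite[Theorems 3.1 and 3.2]{JZ21}.

\begin{proposition}\label{prop:JZ}
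Fix a boundary pair. Let $G_0$ be constant, and let $P_1\cH=S^{-1}\Delta S$ with $\Delta$ diagonal and $S,S^{-1},\Delta$ of class $C^1$.
\begin{enumerate}
\item If $\re G_0=0$ and the semigroup is strongly stable, then (\ref{phs}) is exactly observable.
\item If the semigroup is exponentially stable and the one generated by $A-(\re G_0)\cH$ is strongly stable, then (HT) holds.
\end{enumerate}
\end{proposition}

\vspace{1ex}
Our first theorem needs neither smoothness nor a condition on $\re G_0$.

\begin{theorem}\label{thm1}
The following are equivalent.
\begin{enumerate}
\item There is $M>0$ such that, for all $s\in\CC$ and $x\in\dom(\fA)$,
\begin{equation}\tag{S}
\|x\|\le M\big(\|(s-\fA)x\|+|\gamma x|\big).
\end{equation}
\item System (\ref{phs}) is exactly observable for every boundary pair.
\item System (\ref{phs}) is exactly observable for one well-posed boundary pair.
\end{enumerate}
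In this case the time (\ref{time}) suffices. Moreover, for every boundary pair with an exponentially stable semigroup, (HT) implies exact observability.
\end{theorem}

\vspace{1ex}
We refer to statement 1) as condition (S). The remaining theorems describe how it depends on $G_0$. For $\omega\in\RR$, let $\Phi_\omega$ be the solution of
\[
P_1\Phi_\omega'=i\omega K\Phi_\omega,\qquad\Phi_\omega(0)=I .
\]
This matrix function does not involve $G_0$.

\begin{theorem}\label{thm2}
Assume that
\begin{equation}\label{Bprime}
\sup_{\omega\in\RR}\int_0^1\|\Phi_\omega(\zeta)\|^2d\zeta<\infty .
\end{equation}
Then (S) holds for every $G_0$, and so (\ref{phs}) is exactly observable for every $G_0$ and every boundary pair. Assumption (\ref{Bprime}) is satisfied if $\cH$ has bounded variation, and also if $P_1$ is definite.
\end{theorem}

\vspace{1ex}
The densities in Proposition~\ref{prop:JZ} are of class $C^1$. Thus Theorem~\ref{thm2} settles the problem posed in \cite{JZ21}, without any stability assumption. Condition (\ref{Bprime}) is equivalent to condition (B$'$) of \cite{KW26}, where it is used to study exponential stability.

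For two equations we obtain a necessary and sufficient condition in which $G_0$ does not appear.

\begin{theorem}\label{thm3}
Let $n=2$.
\begin{enumerate}
\item For every $G_0$, condition (S) holds if and only if there is $c>0$ such that, for all $\omega\in\RR$,
\begin{equation}\label{gram}
\int_0^1\Phi_\omega^*\Phi_\omega\,d\zeta\le c\big(I+\Phi_\omega(1)^*\Phi_\omega(1)\big).
\end{equation}
\item Let $A$ be a generator given by separated boundary conditions $u(0)\in\CC p_0$ and $u(1)\in\CC p_1$, with unit vectors $p_0,p_1$. Let either $Cx=\gamma x$, or $Cx=u(0)$ and $p_1^*P_1p_1=0$. Assume that, for one choice of $G_0$, the operator $C$ is admissible and $(A,C)$ is exactly observable. Then $(A,C)$ is exactly observable for every $G_0$.
\end{enumerate}
\end{theorem}

\vspace{1ex}
Part 2) covers the string $\rho w_{tt}=(Tw_\zeta)_\zeta-dw_t$ with zero velocity at both ends and the force measured at one end. If the undamped string is exactly observable with an admissible output, then it remains exactly observable for every $d\in L^\infty(0,1)$. Here $\rho$ and $T$ need only be measurable, bounded and uniformly positive.

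For all other $P_1$, the dependence on the damping can be essentially arbitrary.

\begin{theorem}\label{thm4}
Let $n\ge3$ and let $P_1$ be indefinite. There is a constant positive definite matrix $D$ with the following property. Let $F\subset[0,1]$ be closed, and let $\vartheta:(0,1]\to(0,\infty)$ be non-decreasing with $\vartheta(h)/h\to\infty$ as $h\to0$. Then there is a density with
\[
\|\cH(\zeta)-\cH(\eta)\|\le c\,\vartheta(|\zeta-\eta|),\qquad \zeta\ne\eta,
\]
such that, for $\mu\in[0,1]$ and $G_0=-\mu D$, condition (S) holds if and only if $\mu\notin F$.
\end{theorem}

\vspace{1ex}
Closedness of $F$ is necessary, because (S) is stable under small perturbations of $G_0$. By Theorem~\ref{thm2}, the choice $\vartheta(h)=h$ is impossible unless $F$ is empty.

\begin{example}
Take the absorbing pair and $\vartheta(h)=h\log(e/h)$, so that $\cH$ is H\"older continuous of every order below one.

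Let $F=\{1\}$. For $G_0=0$ the system is exactly observable, and hence exponentially stable by (\ref{energy}). For $G_0=-D$ it is exponentially stable, again by (\ref{energy}). By Theorem~\ref{thm1}, however, it is not exactly observable and it violates (HT). Apart from smoothness, all hypotheses of Proposition~\ref{prop:JZ}, part 2), are met.

Let $F=\{0\}$. Then the undamped system is not exactly observable, but it becomes so under every damping $-\mu D$ with $0<\mu\le1$. \hfill$\Box$
\end{example}

\vspace{1ex}
In the proofs, $c$ denotes constants that may change from line to line. We often use that $(s-\fA)x=f$ means
\begin{equation}\label{ode}
P_1u'=(sK-G_0)u-f .
\end{equation}
A constant invertible substitution for $u$ changes $P_1$, $K$ and $G_0$ by a common congruence. It preserves (S) and (\ref{gram}), and it allows us to take $P_1$ diagonal with entries $\pm1$.

\section{Proof of Theorem \ref{thm1}}

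We first describe the failure of (S).

\begin{lemma}\label{lem:seq}
If (S) fails, then there are $r\in[g_-,g_+]$, real numbers $\omega_j$ with $|\omega_j|\to\infty$, and $x_j\in\dom(\fA)$ such that
\begin{equation}\label{bad}
\|x_j\|=1,\quad(r+i\omega_j-\fA)x_j\to0,\quad\gamma x_j\to0 .
\end{equation}
\end{lemma}

\begin{proof}
There are $s_j=r_j+i\omega_j$ and unit vectors $x_j$ with $(s_j-\fA)x_j\to0$ and $\gamma x_j\to0$. By (\ref{energy}), the distance from $r_j$ to $[g_-,g_+]$ tends to zero. After passing to a subsequence, we may therefore replace $r_j$ by its limit $r$. Along a bounded subsequence of $(\omega_j)$, Gronwall's inequality for (\ref{ode}) would give $x_j\to0$. Hence $|\omega_j|\to\infty$.
\end{proof}

\medskip
\begin{proof}\emph{of Theorem \ref{thm1}:}
For a boundary pair we have $|\gamma x|\le c|Cx|$ on $\dom(A)$. Hence (\ref{energy}) gives (\ref{abs1}), and (S) gives (\ref{abs2}). Proposition~\ref{prop:abs} now yields 1) $\Rightarrow$ 2), with the time (\ref{time}). The absorbing pair shows that 2) $\Rightarrow$ 3).

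Assume 3). Let $z\in\ker(s-\fA)$, where $\re s=\rho>\max\{g_+,0\}$. From (\ref{energy}), and from (\ref{wp}) applied to $e^{st}z$, we get
\begin{align*}
2(\rho-g_+)\|z\|^2&\le\|P_1\|\,|\gamma z|^2,\\
|\gamma z|^2&\le c\,t_1^{-1}\|z\|^2+c|W_B\gamma z|^2 .
\end{align*}
We fix $\rho$ so large that these inequalities imply
\begin{equation}\label{lift}
\|z\|+|\gamma z|\le c|W_B\gamma z|,
\end{equation}
uniformly on the line $\re s=\rho$. As $\ker(s-\fA)$ has dimension $n$, the map $W_B\gamma$ sends it onto $\CC^n$.

Suppose that (S) fails. Take the sequence (\ref{bad}) and put $s_j=r+i\omega_j$. Choose $z_j\in\ker(\rho+i\omega_j-\fA)$ with $W_B\gamma z_j=W_B\gamma x_j$. By (\ref{lift}), the vectors $\tilde x_j=x_j-z_j\in\dom(A)$ satisfy
\[
\|\tilde x_j\|\to1,\quad C\tilde x_j\to0,\quad f_j:=(s_j-A)\tilde x_j\to0 .
\]
For $x\in\dom(A^2)$, and by admissibility for all $x\in\dom(A)$,
\[
CT(t)x=e^{st}Cx-\int_0^te^{s(t-\tau)}\big(\Psi(s-A)x\big)(\tau)\,d\tau .
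\]
Since $\re s_j=r$ is fixed, it follows that $CT(\cdot)\tilde x_j\to0$ in $L^2(0,t_0;\CC^n)$ for every $t_0$. This contradicts 3).

Finally, let the semigroup be exponentially stable and let (HT) hold. The resolvent is bounded on a half-plane $\re s\ge-\varepsilon$ with $\varepsilon>0$. For $\re s<-\varepsilon$, (HT) gives
\[
m\|x\|^2\le\varepsilon^{-2}\|(s-A)x\|^2+\varepsilon^{-1}|Cx|^2 .
\]
So (\ref{abs2}) holds on all of $\CC$, and Proposition~\ref{prop:abs} applies.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

The next lemma shows that $L^2$-bounds on a fundamental matrix suffice to absorb bounded perturbations.

\begin{lemma}\label{lem:gron}
Let $N,N_1\in L^\infty(0,\tau;\CC^{n\times n})$, and let $\Theta$ be a fundamental matrix of $u'=Nu$. Assume that
\[
\int_0^\tau\big(\|\Theta\|^2+\|\Theta^{-1}\|^2\big)d\zeta\le b,\qquad\|N_1\|_\infty\le b .
\]
Then every solution of $u'=(N+N_1)u+f$ satisfies
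\[
\|u\|_{L^2(0,\tau)}\le c_b\big(|\Theta(0)^{-1}u(0)|+\|f\|_{L^2(0,\tau)}\big),
\]
where $c_b$ depends only on $b$.
\end{lemma}

\begin{proof}
The function $\xi=\Theta^{-1}u$ solves $\xi'=\Theta^{-1}N_1\Theta\xi+\Theta^{-1}f$. Gronwall's inequality gives $\|\xi\|_\infty\le e^{b^2}(|\xi(0)|+\sqrt b\,\|f\|_{L^2})$. Moreover, $\|u\|_{L^2}\le\sqrt b\,\|\xi\|_\infty$.
\end{proof}

\medskip
\begin{proof}\emph{of Theorem \ref{thm2}:}
Differentiation shows that $\Phi_\omega^*P_1\Phi_\omega=P_1$, so $\|\Phi_\omega^{-1}\|\le c\|\Phi_\omega\|$. Apply Lemma~\ref{lem:gron} with $\tau=1$, $\Theta=\Phi_{\omega_j}$ and $N_1=P_1^{-1}(rK-G_0)$. It shows that no sequence (\ref{bad}) exists, and (S) follows.

If $P_1$ is definite, then $\Phi_\omega^*P_1\Phi_\omega=P_1$ bounds $\Phi_\omega$ uniformly. For densities of bounded variation a uniform bound is known \cite[Theorem 6.7]{TW22}, and we recall the reason. If $K$ is smooth and $P_1u'=i\omega Ku$, then $(u^*Ku)'=u^*K'u$. Hence $\|\Phi_\omega\|_\infty$ is bounded in terms of $\|K\|_\infty$, $\|K^{-1}\|_\infty$ and the total variation of $K$. A general $K$ of bounded variation is extended by constants and mollified, which does not increase these quantities. One then passes to the limit for each fixed $\omega$.
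\end{proof}

\section{Proof of Theorem \ref{thm3}}

We begin with the case $G_0=0$. The following lemma is a reformulation of \cite[Corollary 6.7]{KW26} for the absorbing pair. We include a short proof, whose first half follows \cite[Lemma 6.3]{KW26}.

\begin{lemma}\label{lem:KW}
If $G_0=0$, then (S) is equivalent to (\ref{gram}).
\end{lemma}

\begin{proof}
Restricting (S) to $\ker(i\omega-\fA)$ gives (\ref{gram}). Conversely, assume (\ref{gram}), and let $P_1$ be diagonal with entries $\pm1$. Let $A$ belong to the absorbing pair. Polarization of (\ref{energy}) gives
\begin{equation}\label{green}
\langle\fA x,z\rangle+\langle x,\fA z\rangle=\langle\gamma_{\rm in}x,\gamma_{\rm in}z\rangle-\langle\gamma_{\rm out}x,\gamma_{\rm out}z\rangle .
\end{equation}
Thus $|\gamma_{\rm in}z|=|\gamma_{\rm out}z|$ on $\ker(i\omega-\fA)$, and both maps send this kernel bijectively onto $\CC^n$. In particular, $i\omega$ lies in the resolvent set of $A$. By (\ref{gram}), $\|z\|\le c_0|\gamma_{\rm out}z|$ on the kernel, with $c_0$ independent of $\omega$.

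Let $x=R(i\omega)f$, and choose $z$ in the kernel with $\gamma_{\rm out}z=\gamma_{\rm out}x$. By (\ref{green}), $|\gamma_{\rm out}x|^2=\langle f,z\rangle$. Hence
\[
2\re\langle f,x\rangle=|\gamma_{\rm out}x|^2\le c_0^2\|f\|^2 .
\]
The function $h(s)=\re\langle f,R(s)f\rangle$ is harmonic in a neighbourhood of the closed right half-plane. On that half-plane, $h(s)\ge\re s\,\|R(s)f\|^2\ge0$. It also tends to zero along the positive real axis. By the Herglotz representation, $h$ is the Poisson integral of its boundary values, so $h\le c_0^2\|f\|^2$.

For $r=1/(4c_0^2)$ this gives $\|R(r+i\omega)\|\le1/(2r)$. A Neumann series then yields $\|R(i\omega)\|\le1/r$. Every $x\in\dom(\fA)$ equals $R(i\omega)(i\omega-\fA)x+z$, where $z\in\ker(i\omega-\fA)$ and $\gamma_{\rm in}z=\gamma_{\rm in}x$. So the estimate (S) holds on $i\RR$. By Lemma~\ref{lem:seq} with $g_\pm=0$, this is enough.
\end{proof}

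\medskip
The idea for part 2) is that a sequence of states which is invisible for one lower order term is also invisible for the other.

\medskip
\begin{proof}\emph{of Theorem \ref{thm3}:}
We first prove 2). Let $A$ correspond to the $G_0$ in the hypothesis, and let $\tilde A$ correspond to another term $\tilde G_0$. Suppose that $(\tilde A,C)$ is not exactly observable. For either choice of $C$ we have $|[u^*P_1u]_0^1|\le\|P_1\|\,|Cx|^2$ on the common domain, so $\tilde A$ satisfies (\ref{abs1}) with suitable constants. By Proposition~\ref{prop:abs}, there are $x_j\in\dom(A)$ and real numbers $r_j,\omega_j$, with $(r_j)$ bounded, such that
\begin{equation}\label{bad2}
\|x_j\|=1,\quad(r_j+i\omega_j-\tilde A)x_j\to0,\quad Cx_j\to0 .
\end{equation}
Let $R$ be the resolvent of $A$, and fix $\rho>0$ larger than the growth bound of its semigroup $(T(t))_{t\ge0}$. By admissibility,
\begin{equation}\label{resb}
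\|R(s)\|+\|CR(s)\|\le c,\qquad\re s=\rho .
\end{equation}
We claim that
\begin{equation}\label{claim}
CR(\lambda+i\omega_j)x_j\to0\quad\text{whenever }\re\lambda=\rho .
\end{equation}

\emph{Step 1: a fundamental matrix with one bounded column.}
Fix $\lambda$ and put $s=\lambda+i\omega_j$. Let $\varphi$ and $\psi$ be non-zero solutions of $P_1u'=(sK-G_0)u$ with $\varphi(0)=p_0$ and $\psi(1)\in\CC p_1$. We suppress their dependence on $j$. They are linearly independent, since $s$ is not an eigenvalue of $A$. We scale $\psi$ so that $\Theta=[\varphi\ \ \psi]$ satisfies $\det\Theta(0)=1$.

The trace of $P_1^{-1}K$ is real. Liouville's formula therefore gives $c^{-1}\le|\det\Theta|\le c$ on $[0,1]$, uniformly in $j$. Because $n=2$, it follows that $\|\Theta^{-1}\|\le c\|\Theta\|$.

For $f\in X$, write $\cH R(s)f=\Theta\xi$. Then $\xi'=-\Theta^{-1}P_1^{-1}f$, and the boundary conditions read $\xi_2(0)=\xi_1(1)=0$. Hence
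\[
(\cH R(s)f)(0)=p_0\int_0^1\frac{[\,\psi_2\ \ {-\psi_1}\,]\,P_1^{-1}f}{\det\Theta}\,d\zeta .
\]
By (\ref{resb}), the left-hand side has norm at most $c\|f\|$. Thus $\|\psi\|_{L^2(0,1)}\le c$, uniformly in $j$.

\emph{Step 2: proof of (\ref{claim}).}
Let $m>0$, and let $\tau_j$ be the largest $\tau\in(0,1]$ with $\|\varphi\|_{L^2(0,\tau)}\le m$. By Step 1, the norms of $\Theta$ and $\Theta^{-1}$ in $L^2(0,\tau_j)$ are bounded independently of $j$. By (\ref{bad2}), the function $u_j=\cH x_j$ solves
\begin{align*}
P_1u_j'={}&(sK-G_0)u_j\\
&+\big((r_j-\lambda)K+G_0-\tilde G_0\big)u_j-f_j
\end{align*}
with $f_j\to0$ in $X$. Since $u_j(0)$ is a multiple of $\varphi(0)=p_0$, we have $|\Theta(0)^{-1}u_j(0)|=|u_j(0)|\to0$. Lemma~\ref{lem:gron} now gives ${\bf 1}_{(0,\tau_j)}x_j\to0$. By (\ref{resb}), this part of $x_j$ contributes $o(1)$ to $CR(s)x_j$.

If $\tau_j=1$, nothing remains. If $\tau_j<1$, put $w=\cH R(s)({\bf 1}_{(\tau_j,1)}x_j)$. On $(0,\tau_j)$ this function solves the homogeneous equation, and $w(0)\in\CC p_0$. So it is a multiple of $\varphi$ there, and
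\[
m\,|w(0)|=\|w\|_{L^2(0,\tau_j)}\le c
\]
by (\ref{resb}), with $c$ independent of $m$ and $j$. Consequently,
\[
\limsup_{j\to\infty}|(\cH R(\lambda+i\omega_j)x_j)(0)|\le c/m .
\]
As $m$ is arbitrary, this proves (\ref{claim}) for $Cx=u(0)$. If $Cx=\gamma x$, then the same argument applies at $\zeta=1$ after the reflection $\zeta\mapsto1-\zeta$.

\emph{Step 3: the contradiction.}
By (\ref{bad2}), the sequence $(i\omega_j-A)x_j$ is bounded. With $s=\lambda+i\omega_j$ we have
\[
\lambda\,CR(s)x_j=Cx_j-CR(s)(i\omega_j-A)x_j .
\]
Hence $|CR(\lambda+i\omega_j)x_j|\le c/|\lambda|$ on the line $\re\lambda=\rho$. By (\ref{claim}), dominated convergence and Plancherel's theorem,
\[
\int_0^\infty e^{-2\rho t}|CT(t)x_j|^2dt\to0 .
\]
This contradicts the exact observability of $(A,C)$, and 2) is proved.

We turn to 1). If $P_1$ is definite, then (S) holds for all $G_0$ by Theorem~\ref{thm2}. If $P_1$ is indefinite, then the absorbing pair has separated boundary conditions and is well-posed for every $G_0$. Its output has the same norm as $\gamma x$. By Theorem~\ref{thm1} and part 2), the validity of (S) does not depend on $G_0$. In both cases Lemma~\ref{lem:KW} completes the proof.
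\end{proof}

\section{Proof of Theorem \ref{thm4}}

After a congruence and, if necessary, the reflection $\zeta\mapsto1-\zeta$, we have $P_1=J\oplus J'$ with $J=\diag(1,1,-1)$. On the second summand, if it is present, we take $\cH=D=I$. There (S) holds for every $\mu$ by Theorem~\ref{thm2}. So it suffices to treat
\[
n=3,\qquad P_1=J,\qquad D=\diag(1,2,1).
\]
For $F=\emptyset$ we take $\cH=I$. From now on, $F\ne\emptyset$.

We place thin oscillating layers near both ends of the interval. At its own frequency, each layer reflects one direction in the span of $e_1,e_2$ and transmits the orthogonal one. The damping turns this direction as a wave crosses the interval, and a wave is trapped when the two ends match. Resonant oscillations on shrinking intervals go back to Colombini, De Giorgi and Spagnolo \cite{CDS79}. Castro and Zuazua \cite{CZ02} used them to disprove observability of the undamped wave equation.

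We identify $\CC^2$ with the span of $e_1,e_2$ in $\CC^3$ and put $a=(e_1+e_2)/\sqrt2$. For a continuous function $B$ on $[0,1]$ with real symmetric $3\times3$ values, let
\[
\tilde D=e^{-B/2}De^{-B/2}.
\]
Let $\Gamma$ and $\Gamma_3$ be the diagonal blocks of $\tilde D$ of sizes two and one. Define $U_\mu$ by $U_\mu'=\mu\Gamma U_\mu$ and $U_\mu(0)=I$, and set
\[
b_B(\mu)=\frac{U_\mu(1)a}{|U_\mu(1)a|}\in\RR^2,\qquad\mu\in[0,1].
\]
The matrix $U_\mu(1)$ is entire in $\mu$. It depends continuously on $B$ in the supremum norm, uniformly for bounded $\mu$.

\begin{lemma}\label{lem:inj}
There is $\varepsilon\in(0,1]$ such that, if $\|B\|_\infty\le2\varepsilon$, then $b_B(\mu)$ and $b_B(\mu')$ are linearly independent for all distinct $\mu,\mu'\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\sigma(\mu)$ be the second component of $U_\mu(1)a$ divided by the first. For $B=0$ we have $\sqrt2\,U_\mu(1)a=(e^\mu,e^{2\mu})$. So for small $\varepsilon$, the function $\sigma$ is holomorphic on the disc $|\mu|\le2$ and satisfies $|\sigma(\mu)-e^\mu|\le1/2$ there. It is real on $[0,1]$, where Cauchy's estimate gives $\sigma'\ge1/2$.
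\end{proof}

\medskip
\emph{The density.}
Let $(\mu_k)_{k\ge1}$ be a sequence in $F$ such that every point of $F$ is the limit of a subsequence. Put
\begin{gather*}
\ell_k=2^{-k^2-2},\qquad\kappa_k=k/\ell_k,\\
I_k^0=[\ell_k,2\ell_k],\qquad I_k^1=[1-2\ell_k,1-\ell_k].
\end{gather*}
These intervals are pairwise disjoint. Choose integer multiples $\nu_k$ of $\pi/\ell_k$, positive and so large that
\begin{equation}\label{nu}
\begin{gathered}
\nu_{k+1}\ge4\nu_k,\qquad\kappa_k/\nu_k\le\varepsilon\ell_k,\\
\vartheta(h)\ge2^{k+2}\kappa_kh\quad\text{for }0<h\le1/\nu_k .
\end{gathered}
\end{equation}
For a unit vector $p\in\RR^2$, let $E(p)=pe_3^*+e_3p^*$. This symmetric matrix has norm one, anticommutes with $J$, and satisfies $E(p)(p+e_3)=p+e_3$.

We define $b_k$, $E_k$ and $B_k$ recursively. Let $b_k=b_{B_1+\dots+B_{k-1}}(\mu_k)$. Let $E_k(\zeta)$ equal $E(a)$ on $I_k^0$, $-E(b_k)$ on $I_k^1$, and zero elsewhere. Put
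\[
B_k(\zeta)=\frac{2\kappa_k}{\nu_k}\sin(2\nu_k\zeta)E_k(\zeta).
\]
Finally, set
\[
B=\sum_{k\ge1}B_k,\qquad\cH=e^{-B}.
\]
The sine vanishes at the endpoints of $I_k^0$ and $I_k^1$, so $B_k$ is Lipschitz continuous. The series converges uniformly and $\|B\|_\infty\le2\varepsilon$. In particular,
\begin{equation}\label{bk}
b_k-b_B(\mu_k)\to0 .
\end{equation}
For $h=|\zeta-\eta|>0$, (\ref{nu}) and the monotonicity of $\vartheta$ give
\[
\|B_k(\zeta)-B_k(\eta)\|\le4\kappa_k\min\{h,1/\nu_k\}\le2^{-k}\vartheta(h).
\]
So $\cH$ has the required modulus of continuity.

\medskip
\emph{The transformed equation.}
Fix $\mu\in[0,1]$ and $r\in\RR$, and let $G_0=-\mu D$ and $s=r+i\omega$. In (\ref{ode}) we substitute
\[
v=e^{-i\omega J\zeta}e^{B/2}u .
\]
Then $\|v\|_{L^2}=\|x\|$. The function $v$ is continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$. Since $B$ commutes with $B'$ and anticommutes with $J$, we obtain
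\begin{equation}\label{veq}
v'=\Big(N_\omega+\sum_{k\ge1}Q_k\Big)v+\tilde f,\qquad|\tilde f|\le c|f|,
\end{equation}
where
\begin{align*}
N_\omega&=J\big(rI+\mu\,e^{-i\omega J\zeta}\tilde De^{i\omega J\zeta}\big),\\
Q_k&=2\kappa_k\cos(2\nu_k\zeta)\,e^{-2i\omega J\zeta}E_k .
\end{align*}
The functions $N_\omega$ are uniformly bounded. The matrix $Q_k$ is Hermitian and anticommutes with $J$. The integral of $\|Q_k\|$ over each of $I_k^0$ and $I_k^1$ is at most $2k$.

We call $k$ \emph{resonant} for $\omega$ if $\big||\omega|-\nu_k\big|<\nu_k/2$. By (\ref{nu}), at most one index is resonant. The \emph{reduced equation} is (\ref{veq}) with $\tilde f=0$ and with the resonant term $Q_k$, if there is one, omitted.

\begin{lemma}\label{lem:avg}
For large $|\omega|$, the reduced equation has a fundamental matrix $Z_\omega$ that is continuous on $[0,1]$ and satisfies $Z_\omega(0)=I$. As $|\omega|\to\infty$, it converges uniformly to
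\[
Z(\zeta)=\diag\Big(e^{r\zeta}U_\mu(\zeta),\ e^{-r\zeta-\mu\int_0^\zeta\Gamma_3}\Big).
\]
\end{lemma}

\begin{proof}
If $k$ is not resonant, then $|\omega\pm\nu_k|\ge(\nu_k+|\omega|)/5$. Hence the integral of $Q_k$ over any subinterval of $I_k^0$ or $I_k^1$ has norm at most $c\delta_k$, where $\delta_k=\kappa_k/(\nu_k+|\omega|)$. Let $\bar Q_k$ equal the mean of $Q_k$ on each of these two intervals, and zero elsewhere. Then $Q_k=S_k'+\bar Q_k$, where $S_k$ is Lipschitz, is supported in $I_k^0\cup I_k^1$, and satisfies
\[
\|S_k\|_\infty+\|\bar Q_k\|_{L^1}+\|Q_kS_k\|_{L^1}\le ck\delta_k .
\]
Since $\delta_k\le\ell_k$, dominated convergence shows that $\delta:=\sum_kk\delta_k\to0$ as $|\omega|\to\infty$.

Let $Q$, $\bar Q$ and $S$ be the sums over the non-resonant indices. For large $|\omega|$, the substitution $Z_\omega=(I+S)\tilde Z$ turns the reduced equation into
\[
\tilde Z'=(I+S)^{-1}\big(N_\omega(I+S)+\bar Q+QS\big)\tilde Z .
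\]
The supports for different $k$ are disjoint, so this coefficient differs from $N_\omega$ by $O(\delta)$ in $L^1(0,1)$. The solution with $\tilde Z(0)=I$ therefore exists on $[0,1]$ and is uniformly bounded.

Now $Z'=N_\infty Z$ with $N_\infty=\diag(rI+\mu\Gamma,-r-\mu\Gamma_3)$. Hence
\begin{align*}
(\tilde Z-Z)(\zeta)={}&\int_0^\zeta N_\omega(\tilde Z-Z)\\
&+\int_0^\zeta(N_\omega-N_\infty)Z+O(\delta).
\end{align*}
The entries of $N_\omega-N_\infty$ are fixed continuous functions multiplied by $e^{\pm2i\omega\zeta}$. By the Riemann--Lebesgue lemma and equicontinuity, the second integral tends to zero uniformly in $\zeta$. Gronwall's inequality finishes the proof.
\end{proof}

\medskip
\begin{proof}\emph{of Theorem \ref{thm4}:}

\emph{Case 1: $\mu\notin F$.}
Suppose that (S) fails. Take a sequence (\ref{bad}), and let $v_j$ be the transformed functions. Then $\|v_j\|_{L^2}=1$, $v_j(0)\to0$, $v_j(1)\to0$, and $\tilde f_j\to0$ in $L^2$. On any interval where the resonant term vanishes, variation of constants and Lemma~\ref{lem:avg} show that $Z_{\omega_j}^{-1}v_j$ is constant up to a uniform error $o(1)$.

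If infinitely many $\omega_j$ had no resonant index, then $v_j$ would tend to zero uniformly along them, which is impossible. So we may assume that $\omega_j$ has a resonant index $k=k(j)$. Since $|\omega_j|\to\infty$, also $k\to\infty$. We may further assume that $\mu_k\to\mu_*\in F$. Then $b_k\to b_B(\mu_*)$ by (\ref{bk}).

On $[0,\ell_k]$ and on $[1-\ell_k,1]$ we have $v_j\to0$ uniformly. Gronwall's inequality then gives $|v_j|\le ce^{2k}$ on $I_k^0\cup I_k^1$, and so
\begin{equation}\label{mass}
\int_{I_k^0\cup I_k^1}|v_j|^2d\zeta\le c\,\ell_ke^{4k}\to0 .
\end{equation}
On $[2\ell_k,1-2\ell_k]$ we have $v_j=Z_{\omega_j}\xi_j+o(1)$ with constant vectors $\xi_j$. These are bounded, since $\|v_j\|_{L^2}=1$. Along a subsequence, $\xi_j\to\xi=(\xi_+,\xi_-)\in\CC^2\times\CC$. By (\ref{mass}), $\xi\ne0$. Moreover,
\[
v_j(2\ell_k)\to\xi,\qquad v_j(1-2\ell_k)\to Z(1)\xi .
\]

If $p\in\RR^2$ is a unit vector orthogonal to $a$, then $p^*Q_k=0$ on $I_k^0$. By (\ref{veq}) and (\ref{mass}), the function $p^*v_j$ changes by $o(1)$ across $I_k^0$. Hence $\xi_+\in\CC a$. The same argument on $I_k^1$, with unit vectors orthogonal to $b_k$, gives $U_\mu(1)\xi_+\in\CC\,b_B(\mu_*)$. Since $\mu\ne\mu_*$, Lemma~\ref{lem:inj} forces $\xi_+=0$.

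Finally, $Q_k^*J+JQ_k=0$ implies that
\[
|(v_j^*Jv_j)'|\le c\big(|v_j|^2+|\tilde f_j|^2\big).
\]
Integration over $I_k^0$ and (\ref{mass}) give $|\xi_+|^2-|\xi_-|^2=0$. Thus $\xi=0$, a contradiction. So (S) holds.

\emph{Case 2: $\mu\in F$.}
Let $k\to\infty$ along a subsequence with $\mu_k\to\mu$, so that $b_k\to b:=b_B(\mu)$. Choose $r\in\RR$ such that
\[
e^r|U_\mu(1)a|=e^{-r-\mu\int_0^1\Gamma_3}=:\alpha .
\]
Then
\begin{equation}\label{match}
Z(1)(a+e_3)=\alpha(b+e_3).
\end{equation}
Take $\omega=\nu_k$. The index $k$ is resonant, and
\[
Q_k=\kappa_kE_k+\kappa_ke^{-4i\nu_kJ\zeta}E_k .
\]

Let $[\zeta_0,\zeta_1]$ be $I_k^0$ or $I_k^1$, so that $E_k$ is constant on it. Let $V$ be the fundamental matrix of (\ref{veq}) on this interval with $V(\zeta_0)=I$. Then $\|V\|_\infty\le ce^{2k}$ and $\|V'\|_{L^1}\le cke^{2k}$. By variation of constants, $V(\zeta_1)-e^{kE_k}$ equals
\[
\int_{\zeta_0}^{\zeta_1}e^{\kappa_k(\zeta_1-\zeta)E_k}\big(N_\omega+\kappa_ke^{-4i\nu_kJ\zeta}E_k\big)V\,d\zeta .
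\]
We estimate the first term directly and integrate the second by parts. With (\ref{nu}) this gives
\begin{equation}\label{layer}
\|V(\zeta_1)-e^{kE_k}\|\le ce^{3k}\big(\ell_k+k\kappa_k/\nu_k\big)\to0 .
\end{equation}

Let $x_k^0,x_k^1\in\ker(r+i\nu_k-\fA)$ be the elements whose transforms satisfy
\[
v_k^0(\ell_k)=e^{-k}(a+e_3),\qquad v_k^1(1-2\ell_k)=\alpha(b_k+e_3).
\]
By (\ref{layer}) and the definition of $E_k$,
\[
v_k^0(2\ell_k)\to a+e_3,\qquad v_k^1(1-\ell_k)\to0 .
\]
Lemma~\ref{lem:avg} now gives $v_k^0(0)\to0$ and $v_k^1(1)\to0$. Together with (\ref{match}), it also shows that $v_k^0$ and $v_k^1$ both converge to $Z(\cdot)(a+e_3)$, uniformly on $[1/4,3/4]$.

Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and equal to $0$ on $[3/4,1]$. Put $x_k=\chi x_k^0+(1-\chi)x_k^1\in\dom(\fA)$. Then $\liminf\|x_k\|>0$ and $\gamma x_k\to0$, while
\[
(r+i\nu_k-\fA)x_k=-\chi'J\cH(x_k^0-x_k^1)\to0 .
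\]
Hence (S) fails.
\end{proof}

\section{Conclusions and remarks}

For well-posed boundary pairs and measurable densities, exact observability of (\ref{phs}) is equivalent to the stationary estimate (S). This estimate holds for every bounded $G_0$ when $\cH$ has bounded variation, which confirms the conjecture of \cite{JZ21}. By Theorems~\ref{thm2}--\ref{thm4}, the validity of (S) is independent of $G_0$ for every density if and only if $n\le2$ or $P_1$ is definite. So the loss of observability through dissipation, seen in \cite{JZ21} for matrices, also occurs in the class (\ref{phs}). For well-posed pairs it requires at least three equations, waves in both directions, and a density of unbounded variation.

We do not claim that the time (\ref{time}) is optimal, and we leave open the minimal observation time for rough densities.

\end{document}
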